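# A Ray Criterion for Linear Convergence of Gradient and Splitting Methods for All Data

Claude

*Autonomous unpublished manuscript*

We determine, in finite dimension, the convex functions on which the proximal gradient and Douglas–Rachford methods converge Q-linearly, from every starting point, for all solvable choices of the linear-quadratic data. The criterion involves one ray at a time, is preserved by composition and averaging, and extends to maximal monotone operators. For the proximal gradient method, it holds exactly when each linear tilt of the function that attains its minimum has a locally polyhedral set of minimizers and grows quadratically on bounded sets. For the Douglas–Rachford method, both the function and its conjugate must have this property. If a semialgebraic function has one such set of minimizers that is not locally polyhedral, then $N$ copies of it produce a problem whose growth order is at least $2^{N+1}$.

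*Key words:* proximal gradient algorithm; operator splitting; error bounds; nonexpansive maps; rate of convergence analysis

**1. Introduction.** The proximal gradient algorithm (PGA) minimizes the sum of a smooth convex function $h$ and a closed proper convex function $\psi$ by the iteration

$$x^{k+1}=\operatorname{prox}_{t\psi}(x^k-t\nabla h(x^k)). \tag{1}$$

Gradient projection is the case in which $\psi$ is an indicator function. The Douglas–Rachford (DR) and primal-dual hybrid gradient (PDHG) methods use the same proximal map. In applications, $\psi$ is fixed by the model, while the matrices and vectors in the rest of the problem are data.

These methods are sublinear in general, but for certain $\psi$ they are linear whatever the data. For polyhedral problems this goes back to Robinson [19] and Luo and Tseng [18]; see Yang and Han [24] for piecewise linear-quadratic problems. Beck and Teboulle [4] proved it for a dual of strictly convex quadratically constrained programs, whose objective is a sum of smoothed Euclidean norms. Tseng [21] treated the group Lasso. Zhou et al. [26] showed that the underlying error bound holds for $\ell_{1,p}$ norms when $p\in[1,2]\cup\{\infty\}$ and can fail otherwise. For other models, such as the nuclear norm and the semidefinite cone, the known theorems assume something about the solution, typically strict complementarity [7, 8, 12, 13, 15, 25].

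Beck and Teboulle asked for which classes of problems a simple gradient method has a linear rate. The works above supply examples and sufficient conditions. This paper finds the largest class for which such a guarantee holds for all data.

Throughout, spaces are Euclidean and finite dimensional. A sequence $z^k\to z^*$ *converges linearly* if $\|z^{k+1}-z^*\|\le q\|z^k-z^*\|$ for all $k$ and some $q<1$. The factor $q$ may depend on the data and the starting point, and we do not estimate it.

Our starting point is a device of [4, §3]. There, the objective is restricted to segments leaving the optimal set, the optimal set is shown to be polyhedral, and the curvature along the segments is bounded below uniformly. We keep only a qualitative alternative, the *ray condition* (RC): along each ray, a map either contracts to first order or is affine on an initial segment.

Our first result (§2) is that RC is preserved by composition and averaging, and that it forces the iterates of an averaged map with a fixed point to converge linearly. Conversely, any nonexpansive map that violates RC can be coupled with an affine map so that linear convergence fails. This characterizes the maximal monotone operators on which DR is linear for all affine data. The proof uses no error bound, and an example shows that none need hold.

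Our second and main result (§3) identifies RC for convex functions. Let $\mathcal L$ be the class of functions whose linear tilts, whenever they attain their minimum, have locally polyhedral solution sets and quadratic growth on bounded sets. For solvable problems we prove the following.

- PGA is linear for all data if and only if the Luo–Tseng error bound holds for all data, if and only if $\psi\in\mathcal L$.
- DR is linear for all data if and only if a primal-dual error bound holds for all data, if and only if $\psi,\psi^*\in\mathcal L$.

The necessity statements rule out linear convergence in the sense defined above. For semialgebraic $\psi$ they also give sequences whose error is of exact order $k^{-\gamma}$ for some $\gamma>0$. In §4 we characterize the constraint sets on which the dual method of [4] is always linear, and we prove a dichotomy for the growth order of problems built from a semialgebraic function. Three technical lemmas are deferred to the appendix.

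The passage from polyhedrality and quadratic growth to an error bound for PGA is known; see Zhou and So [25], Drusvyatskiy and Lewis [8], and Liu et al. [16]. Luke et al. [17] showed that, for a single iteration map, a uniform linear rate requires an error bound. Bauschke et al. [3] obtained linear rates for compositions by assuming that the fixed point sets intersect regularly. RC is related to the noncriticality of Izmailov et al. [11], and Theorem 2.1 uses the known fact that a Fejér monotone sequence approaches its limit along normal directions [2]. To our knowledge, the ray criterion and the necessary and sufficient conditions derived from it are new.

We write $P_S$, $d(\cdot,S)$, $\delta_S$ and $\sigma_S$ for the projection, distance, indicator and support function of a closed convex set $S$. Its tangent and normal cones are $T_S$ and $N_S$. Standard facts from [1, 20] are used freely.

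**2. The ray condition.**

**2.1. Definition and calculus.**

**Definition 2.1 (RC).** Let $R:E\to E'$ be nonexpansive. A vector $v$ is *critical* for $R$ at $z$ if

$$\limsup_{t\downarrow0}\frac{\|R(z+tv)-R(z)\|}{t}=\|v\|.$$

The map $R$ *satisfies RC at $z$* if, for every critical $v$, the map $t\mapsto R(z+tv)$ is affine on some interval $[0,\tau]$ with $\tau>0$. It *satisfies RC* if this holds at every $z$.

If RC fails at $z$ along a critical vector $v$, then

$$\|R(z+tv)-R(z)\|<t\|v\|\quad\text{for every }t>0. \tag{2}$$

Indeed, equality at $t=\tau$ would force equality in the triangle inequality at every intermediate point, making $R$ affine on the segment.

**Lemma 2.1.** (i) *Strict contractions and piecewise affine nonexpansive maps satisfy RC.*

(ii) *If $R_1$ satisfies RC at $z$ and $R_2$ satisfies RC at $R_1(z)$, then $R_2\circ R_1$ satisfies RC at $z$.*

(iii) *RC at given points is preserved by convex combinations and Cartesian products.*

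*Proof.* Part (i) is immediate. In (ii), a critical vector $v$ of $R_2\circ R_1$ is critical for $R_1$. Thus $R_1(z+tv)=R_1(z)+tw$ for small $t\ge 0$, with $\|w\|=\|v\|$. Then $w$ is critical for $R_2$ at $R_1(z)$, so the composition is affine on an initial segment. In (iii), criticality for the combination or product forces criticality for each constituent. Each constituent is therefore affine on an initial segment. □

**2.2. RC is sufficient and necessary for a linear rate.** A map $T$ is *averaged* if $T=(1-\alpha)I+\alpha N$ with $N$ nonexpansive and $\alpha\in(0,1)$. If its fixed point set $Z$ is nonempty, its iterates converge to a point of $Z$. With $\kappa=(1-\alpha)/\alpha$, they satisfy

$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-\kappa\|z^k-Tz^k\|^2\quad\text{for all }u\in Z. \tag{3}$$

**Theorem 2.1 (RC Implies a Linear Rate).** *Let $T:E\to E$ be nonexpansive with fixed point set $Z$. Let $z^k\to z^*\in Z$ be any sequence satisfying (3) for some $\kappa>0$. If $T$ satisfies RC at $z^*$, then $z^k$ converges linearly.*

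*Proof.* If $z^k\in Z$, then (3) with $u=z^k$ shows that the sequence is constant from that index on. Hence $t_k=\|z^k-z^*\|$ decreases strictly as long as it is positive.

Suppose the conclusion fails. Then, along a subsequence, $t_{k+1}/t_k\to1$ and $v_k=(z^k-z^*)/t_k$ converges to a unit vector $v$. By (3) with $u=z^*$, we have $\|z^k-Tz^k\|=o(t_k)$. Since $T$ is Lipschitz,

$$T(z^*+t_kv)=z^*+t_kv+o(t_k).$$

Thus $v$ is critical. By RC, $T$ is affine on an initial segment of the ray, and its slope there must be $v$. Consequently $u=z^*+\tau v\in Z$ for some $\tau>0$.

By (3), $\|z^k-u\|$ decreases to its limit $\tau$. Therefore $\tau^2\le\|t_kv_k-\tau v\|^2$, that is, $2\tau\langle v_k,v\rangle\le t_k$. In the limit, $2\tau\le0$, a contradiction. □

**Theorem 2.2 (RC Is Necessary).** *Suppose that a nonexpansive map $R:E\to E'$ violates RC at $\bar z$. Then there is an affine nonexpansive $S:E'\to E$ such that $T=(I+S\circ R)/2$ has an orbit that converges to $\bar z$, but not linearly. If $R$ is semialgebraic, the error along this orbit is of exact order $k^{-\gamma}$ for some $\gamma>0$.*

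*Proof.* Let RC fail along the critical unit vector $v$. Choose $t_j\downarrow0$ such that $(R(\bar z+t_jv)-R(\bar z))/t_j$ converges to a unit vector $w$, and set

$$S(u)=\bar z+\langle u-R(\bar z),w\rangle v. \tag{4}$$

Then $T(\bar z+sv)=\bar z+\theta(s)v$, where

$$\theta(s)=\tfrac12\big(s+\langle R(\bar z+sv)-R(\bar z),w\rangle\big).$$

The function $\theta$ is nondecreasing and 1-Lipschitz, with $\theta(0)=0$ and $\theta(t_j)/t_j\to1$. By (2), $\theta(s)<s$ for $s>0$. Apply Lemma A.1 to the orbit of $\bar z+v$. □

Lemma 2.1 and the two theorems give the following.

**Corollary 2.1.** *Consider the classes of nonexpansive maps that contain the affine ones, are closed under composition and convex combination, and in which every averaged map with a fixed point has only linearly convergent orbits. The maps satisfying RC form the largest such class.*

**2.3. Splitting methods.** Let $A$ be maximal monotone. A pair $(p,q)$ is *tangent* to $\operatorname{gph}A$ at $(x,y)$ if the graph contains points $(x,y)+t_j(p,q)+o(t_j)$ with $t_j\downarrow0$. Monotonicity gives $\langle p,q\rangle\ge0$ for every tangent pair.

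**Definition 2.2.** The operator $A$ *satisfies RC at* $(x,y)\in\operatorname{gph}A$ if every tangent pair with $\langle p,q\rangle=0$ satisfies $(x+tp,y+tq)\in\operatorname{gph}A$ for all small $t\ge0$.

Operators whose graph is a finite union of polyhedra satisfy RC everywhere. For $\beta>0$, the map $(x,y)\mapsto x+\beta y$ is a bijection from $\operatorname{gph}A$ onto $E$ with Lipschitz inverse. The reflected resolvent $R_{\beta A}:x+\beta y\mapsto x-\beta y$ is nonexpansive, and $J_{\beta A}=(I+R_{\beta A})/2$ is the resolvent.

**Lemma 2.2.** *For any $\beta>0$, $A$ satisfies RC at $(x,y)$ if and only if $R=R_{\beta A}$ satisfies RC at $z=x+\beta y$.*

*Proof.* Note that $\|p-\beta q\|=\|p+\beta q\|$ exactly when $\langle p,q\rangle=0$.

Suppose that $A$ satisfies RC, and let $v$ be critical for $R$ along $t_j\downarrow0$. Write $z+t_jv=x_j+\beta y_j$ with $y_j\in Ax_j$. A subsequence of $(x_j-x,y_j-y)/t_j$ converges to a tangent pair with $p+\beta q=v$ and $\|p-\beta q\|=\|v\|$. Hence $\langle p,q\rangle=0$, and Definition 2.2 gives

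$$R(z+tv)=R(z)+t(p-\beta q)\quad\text{for small }t\ge0. \tag{5}$$

Conversely, let $(p,q)$ be tangent with $\langle p,q\rangle=0$, and put $v=p+\beta q$. Then $R(z+t_jv)=R(z)+t_j(p-\beta q)+o(t_j)$, so $v$ is critical. RC for $R$ yields (5), which says that $(x+tp,y+tq)\in\operatorname{gph}A$. □

For maximal monotone $A$ and $B$, the DR method for $0\in Ax+Bx$ is

$$z^{k+1}=(1-\alpha)z^k+\alpha R_{\beta B}R_{\beta A}z^k,\qquad\alpha\in(0,1),\ \beta>0.$$

The PDHG method for $0\in Ax+K^TB(Kx)$, with $\sigma,\tau>0$ and $\sigma\tau\|K\|^2<1$, is

$$x^{k+1}=J_{\tau A}(x^k-\tau K^Ty^k),\qquad y^{k+1}=J_{\sigma B^{-1}}\big(y^k+\sigma K(2x^{k+1}-x^k)\big).$$

Each method converges when its inclusion is solvable, as we now assume.

**Theorem 2.3 (Linear Rate of Splitting Methods).**

(i) *Write the limit of DR as $x^*+\beta y^*$ with $y^*\in Ax^*$. If $A$ satisfies RC at $(x^*,y^*)$ and $B$ satisfies RC at $(x^*,-y^*)$, then DR converges linearly.*

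(ii) *Let $(x^*,y^*)$ be the limit of PDHG. If $A$ satisfies RC at $(x^*,-K^Ty^*)$ and $B$ satisfies RC at $(Kx^*,y^*)$, then PDHG converges linearly in the norm defined by*

$$H=\begin{pmatrix}I/\tau&-K^T\\-K&I/\sigma\end{pmatrix}.$$

(iii) *An operator $A$ satisfies RC everywhere if and only if DR converges linearly, from every starting point, for every maximal monotone $B$ with affine graph such that $A+B$ has a zero. It suffices to test $\beta=1$ and $\alpha=1/2$.*

*Proof.* Part (i) follows from Lemmas 2.1 and 2.2 and Theorem 2.1.

For (ii), let $\mathcal A=(A\times B^{-1})+W$, where $W(x,y)=(K^Ty,-Kx)$ is skew-symmetric. A PDHG step is the resolvent of $H^{-1}\mathcal A$, which is maximal monotone for the inner product $\langle\cdot,H\cdot\rangle$; see He and Yuan [9]. The tangent pairs of its graph have the form $(p,H^{-1}(q+Wp))$, where $(p,q)$ is tangent to the graph of $A\times B^{-1}$. The $H$-inner product of such a pair is $\langle p_1,q_1\rangle+\langle p_2,q_2\rangle$. If this sum is zero, both terms are zero, so the hypotheses place an initial segment in the graph. Lemmas 2.1 and 2.2 and Theorem 2.1 now apply in the $H$-inner product.

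In (iii), one direction follows from (i). The other follows from Theorem 2.2 applied to $R_A$, because every affine nonexpansive map of $E$ is the reflected resolvent of a maximal monotone operator with affine graph. □

**Example 2.1.** For the normal cone operator of the semidefinite cone, the reflected resolvent is the matrix absolute value. At a nonsingular $Z=\operatorname{diag}(\lambda)$, its derivative multiplies the entry $V_{ij}$ by $(\lambda_i+\lambda_j)/(|\lambda_i|+|\lambda_j|)$. Thus $V$ is critical exactly when it is block diagonal with respect to the positive and negative eigenspaces of $Z$. For such $V$, the map $t\mapsto|Z+tV|$ is affine near zero. Theorem 2.3 therefore recovers the linear convergence of DR and PDHG to strictly complementary solutions of semidefinite programs, due to [13, 12].

**Example 2.2 (RC without an error bound).** For $x=(u,s)\in\mathbb R^2$, let

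$$\varphi(x)=(\|x\|-u)^2,\qquad G(x)=\nabla\varphi(x)+(-s^2,2us),\qquad A=G+N_D,$$

where $D=\{u\ge0\}$. The map $G$ is locally Lipschitz, directionally differentiable and monotone on $D$, so $A$ is maximal monotone. Since $\langle y,x\rangle=2\varphi(x)+us^2$ for $y\in Ax$, the zero set of $A$ is $Z=\{(u,0):u\ge0\}$.

A tangent pair has the form $(p,G'(x;p)+n)$, where $(p,n)$ points along a segment of the piecewise polyhedral graph of $N_D$. If its inner product vanishes, then $\langle p,G'(x;p)\rangle=0$. There are three cases.

- If $x\notin Z$, then $\nabla^2\varphi(x)\succ0$, so $p=0$.
- If $x\in Z\setminus\{0\}$, then $2up_2^2=0$, so $p_2=0$.
- If $x=0$, then $2\varphi(p)=0$, so $p\in Z$.

In each case $G(x+tp)$ is constant for small $t\ge0$. Hence $A$ satisfies RC everywhere. However, at $x=(u,u^2)$ with $u\downarrow0$ we have $d(x,Z)=u^2$ and $d(0,Ax)=O(u^3)$. No Lipschitz error bound holds near the origin.

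**3. Characterization for convex functions.**

**3.1. The class $\mathcal L$.** From now on, $\psi$ is closed, proper and convex. For $y\in\partial\psi(\bar x)$, define the *tilt* and the *contact set*

$$\psi_y(x)=\psi(x)-\psi(\bar x)-\langle y,x-\bar x\rangle\ge0,\qquad F_y=\{x:\psi_y(x)=0\}=\partial\psi^*(y).$$

Neither depends on the choice of $\bar x$. A closed convex set is *locally polyhedral* if its intersection with every polytope is a (possibly empty) polytope. A function $\Phi$ with a nonempty set of minimizers $X^*$ has *growth order $p$* if, for every bounded set $B$, there is $\mu>0$ such that

$$\Phi(x)-\min\Phi\ge\mu\,d(x,X^*)^p\quad\text{for all }x\in B.$$

**Definition 3.1.** We write $\psi\in\mathcal L$ if, for every $y$ in the range of $\partial\psi$, the set $F_y$ is locally polyhedral and $\psi_y$ has growth order 2.

The growth requirement is the firm convexity of [8].

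**Lemma 3.1.** (i) *Polyhedral convex functions, and functions that are strongly convex on bounded sets, belong to $\mathcal L$.*

(ii) *Let $\psi^1,\dots,\psi^r\in\mathcal L$, and let $\Phi(x)=\sum_i\psi^i(A_ix+b_i)+\langle c,x\rangle$ be proper. If $\partial\Phi(x)=\sum_iA_i^T\partial\psi^i(A_ix+b_i)+c$ for all $x$, then $\Phi\in\mathcal L$.*

(iii) *Let $G\in\mathcal L$, and let $M$ be a linear map such that $\{w:G(w)\le a,\ \|Mw\|\le a\}$ is bounded for every $a$. Then $\psi(x)=\min\{G(w):Mw=x\}$ belongs to $\mathcal L$. In particular, $\mathcal L$ is closed under taking Moreau envelopes.*

*Proof.* (i) The first case follows from Hoffman's bound [10]. In the second, the contact sets are singletons and the growth is immediate.

(ii) Write $y\in\partial\Phi(\bar x)$ as $\sum_iA_i^T\eta_i+c$ with $\eta_i\in\partial\psi^i(A_i\bar x+b_i)$. Then

$$\Phi_y(x)=\sum_i\psi^i_{\eta_i}(A_ix+b_i). \tag{6}$$

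The contact set of $\Phi$ is thus an affine preimage of a product of locally polyhedral sets. Lemma A.3 gives both required properties.

(iii) The boundedness assumption makes $\psi$ closed, with the minimum attained on its domain. For $y$ in the range of $\partial\psi$ we have $\psi_y(x)=\min\{G_{M^Ty}(w):Mw=x\}$. Hence $F_y=MF'$, where $F'$ is the contact set of $G$ at $M^Ty$.

Let $B$ be a polytope. The set of $w$ with $Mw\in B$ and $G_{M^Ty}(w)\le1$ is bounded. Therefore $F'\cap M^{-1}B$ is a polytope, and so is its image $F_y\cap B$. If $x\in B$ and $\psi_y(x)\le1$, a minimizing $w$ satisfies $\psi_y(x)\ge\mu\,d(w,F')^2$, with $\mu>0$ independent of $x$, and $d(x,F_y)\le\|M\|d(w,F')$. Points of $B$ with $\psi_y(x)>1$ are covered by decreasing the constant.

For the envelope of a function $\phi\in\mathcal L$, take $G(u,w)=\phi(u)+\frac12\|w\|^2$ and $M(u,w)=u+w$. □

**3.2. The proximal gradient algorithm.** Call $h$ *admissible* if $h\in\mathcal L$, $\nabla h$ is $L$-Lipschitz, and $X^*=\arg\min(h+\psi)$ is nonempty. By Lemma 3.1, the requirement $h\in\mathcal L$ is met by convex quadratics and by the Luo–Tseng functions $\phi(Ax)+\langle c,x\rangle$, with $\phi$ finite and strongly convex on bounded sets.

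A *line test* is PGA with $t=1$ and an admissible $h$ of the form $\frac12d(x,\ell)^2+\langle c,x\rangle$, where $\ell$ is a line.

**Theorem 3.1 (Characterization for PGA).** *The following are equivalent.*

(a) *$\operatorname{prox}_\psi$ satisfies RC.*

(b) *$\psi\in\mathcal L$.*

(c) *For every admissible $h$, every $t>0$ and every bounded set $B$, there is $\sigma>0$ such that*

$$d(x,X^*)\le\sigma\|x-\operatorname{prox}_{t\psi}(x-t\nabla h(x))\|\quad\text{for all }x\in B.$$

(d) *For every admissible $h$ and $t\in(0,2/L)$, PGA converges linearly from every starting point.*

(e) *Every line test converges linearly from every starting point.*

*If $\psi\notin\mathcal L$ is semialgebraic, some line test has an orbit with error of exact order $k^{-\gamma}$, where $\gamma>0$.*

*Proof.* (a)⇒(b). Fix $y$ in the range of $\partial\psi$, put $F=F_y$, and let

$$f(x)=\min_u\{\psi_y(u)+\tfrac12\|u-x\|^2\}.$$

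This function is convex, vanishes exactly on $F$, and has the 1-Lipschitz gradient $\nabla f(x)=x-\operatorname{prox}_\psi(x+y)$. Moreover,

$$\tfrac12\|\nabla f(x)\|^2\le f(x)\le\min\{\psi_y(x),\tfrac12d(x,F)^2\}. \tag{7}$$

We claim that, for $a\in F$, $v_j\to v$ and positive $t_j\to0$,

$$f(a+t_jv_j)=o(t_j^2)\ \Longrightarrow\ a+\tau v\in F\text{ for some }\tau>0. \tag{8}$$

Indeed, (7) and the Lipschitz continuity of $\nabla f$ give $\nabla f(a+t_jv)=o(t_j)$. Thus $v$ is critical for $\operatorname{prox}_\psi$ at $a+y$. By RC, $\nabla f(a+tv)$ is affine for small $t\ge0$, and hence it is zero there. This proves (8).

*Step 1: $F$ is locally polyhedral.* If $v\in T_F(a)$, then $d(a+tv,F)=o(t)$. By (7) and (8), $v\in\operatorname{cone}(F-a)$. Thus $\operatorname{cone}(F-a)$ is closed for every $a\in F$, and Lemma A.2 applies.

*Step 2: quadratic growth.* Since $\psi_y\ge f$, it suffices to treat $f$. Suppose that a bounded sequence $x_j\notin F$ satisfies $f(x_j)/t_j^2\to0$, where $t_j=d(x_j,F)$. Every cluster point is a zero of $f$, so $t_j\to0$. Write $x_j=u_j+t_jv_j$ with $u_j=P_Fx_j$. Then $v_j$ is a unit vector in $N_F(u_j)$, and we may assume that $v_j\to v$.

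Choose a cube $Q$ containing all $u_j$ in its interior. After passing to a subsequence, all $u_j$ lie in the relative interior of one face $G$ of the polytope $F\cap Q$. The normal cone of $F\cap Q$ is constant on $\operatorname{ri}G$, and at $u_j$ it equals $N_F(u_j)$. Setting $a=u_1$, we obtain $v\in N_F(a)$.

We now use convexity to move all the base points $u_j$ to the single point $a$. Since $a\in\operatorname{ri}G$ and $G$ is bounded, there is $\lambda\in(0,1)$ such that

$$b_j=a+\frac{\lambda}{1-\lambda}(a-u_j)\in G\quad\text{for all }j.$$

We have $a+\lambda t_jv_j=\lambda x_j+(1-\lambda)b_j$, and therefore

$$f(a+\lambda t_jv_j)\le\lambda f(x_j)=o(t_j^2).$$

By (8), $a+\tau v\in F$ for some $\tau>0$. This is impossible for a unit vector $v\in N_F(a)$.

(b)⇒(c). This is the standard argument [8, 25]. By Lemma 3.1(ii), $\Phi=h+\psi$ has growth order 2. Let $x^+$ be the PGA step from $x\in B$; these points form a bounded set. The vector

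$$\xi=(x-x^+)/t+\nabla h(x^+)-\nabla h(x)$$

belongs to $\partial\Phi(x^+)$. Hence

$$\mu\,d(x^+,X^*)^2\le\Phi(x^+)-\min\Phi\le\|\xi\|\,d(x^+,X^*).$$

This gives (c) with $\sigma=1+(L+1/t)/\mu$.

(c)⇒(d). The PGA map is averaged, so (3) holds with $Z=X^*$, and the iterates converge to some $x^*$. For $u=P_{X^*}x^k$, (3) gives $\|x^*-u\|\le\|x^k-u\|$. Thus $\|x^k-x^*\|\le2d(x^k,X^*)$. Combining this with (c) and (3), we obtain

$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac{\kappa}{4\sigma^2}\Big)\|x^k-x^*\|^2.$$

(d)⇒(e) is immediate.

(e)⇒(a). Suppose that RC fails at $\bar z$ along a critical unit vector $v$. Put

$$\bar x=\operatorname{prox}_\psi(\bar z),\qquad\bar y=\bar z-\bar x,\qquad\theta(s)=\langle v,\operatorname{prox}_\psi(\bar z+sv)-\bar x\rangle. \tag{9}$$

By firm nonexpansiveness, $\theta$ is nondecreasing and 1-Lipschitz, and

$$s\theta(s)\ge\|\operatorname{prox}_\psi(\bar z+sv)-\bar x\|^2.$$

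Together with criticality and (2), this shows that $\theta$ satisfies the hypotheses of Lemma A.1. Take

$$h(x)=\tfrac12d(x,\bar x+\mathbb Rv)^2-\langle\bar y,x\rangle. \tag{10}$$

Then $\bar x$ minimizes $h+\psi$, and $x-\nabla h(x)=\bar z+\langle v,x-\bar x\rangle v$. Start PGA at $x^0=\bar x+v$ and let $s_k=\langle v,x^k-\bar x\rangle$. We obtain

$$s_{k+1}=\theta(s_k),\qquad s_{k+1}\le\|x^{k+1}-\bar x\|\le s_k.$$

Thus $x^k\to\bar x$, and the ratio $\|x^{k+2}-\bar x\|/\|x^{k+1}-\bar x\|$ is at least $s_{k+2}/s_k$. By Lemma A.1, the convergence is not linear. The same lemma gives the semialgebraic assertion. □

**Remark 3.1.** The linear rate in [4] is obtained through a reformulation of the problem. Lemma 3.1(iii) sets a limit to this approach. If $\psi$ fails one line test, then no extended formulation $G$ of $\psi$ satisfying the boundedness assumption of that lemma can make PGA linear for all data.

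**3.3. Primal-dual methods.** A matrix $M$ is *monotone* if $M+M^T\succeq0$. To allow for multipliers, we extend $\psi$ to $\hat\psi(x,\lambda)=\psi(x)$ with $\lambda\in\mathbb R^m$, and consider

$$0\in Mu+q+\partial\hat\psi(u),\qquad u=(x,\lambda). \tag{11}$$

This includes the optimality system for minimizing $\psi$ plus a convex quadratic under linear equations.

**Theorem 3.2 (Characterization for Primal-Dual Methods).** *The following are equivalent.*

(a) *$\partial\psi$ satisfies RC everywhere.*

(b) *$\psi\in\mathcal L$ and $\psi^*\in\mathcal L$.*

(c) *For every $m\ge0$, monotone $M$ and vector $q$ for which (11) has a nonempty solution set $Z$, and for every bounded set $B$, there is $\sigma>0$ such that*

$$d(u,Z)\le\sigma\|u-\operatorname{prox}_{\hat\psi}(u-Mu-q)\|\quad\text{for all }u\in B.$$

(d) *DR for $\partial\psi+\partial G$ converges linearly, for all parameters and starting points, whenever $G$ is a convex quadratic plus the indicator of an affine set and $\partial\psi+\partial G$ has a zero.*

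*If $\psi$ is semialgebraic and these conditions fail, some DR orbit as in (d) has error of exact order $k^{-\gamma}$, where $\gamma>0$.*

*Proof.* For $\bar y\in\partial\psi(\bar x)$ and arbitrary $x,y$, direct expansion gives

$$\psi_{\bar y}(x)+\psi^*_{\bar x}(y)=\big[\psi(x)+\psi^*(y)-\langle x,y\rangle\big]+\langle x-\bar x,y-\bar y\rangle. \tag{12}$$

Here $\psi^*_{\bar x}$ is the tilt of $\psi^*$, whose contact set is $\partial\psi(\bar x)$. The bracket vanishes exactly when $y\in\partial\psi(x)$.

(a)⇒(b). Let $R=R_{\partial\psi}$. By Lemmas 2.1 and 2.2, both $\operatorname{prox}_\psi=(I+R)/2$ and $\operatorname{prox}_{\psi^*}=(I-R)/2$ satisfy RC. Apply Theorem 3.1.

(b)⇒(a). Let $(p,p')$ be tangent to the graph at $(\bar x,\bar y)$, with $\langle p,p'\rangle=0$. Along the defining sequence, (12) gives $\psi_{\bar y}(x_j)+\psi^*_{\bar x}(y_j)=o(t_j^2)$. By quadratic growth, $p$ is tangent to $F_{\bar y}$ and $p'$ is tangent to $\partial\psi(\bar x)$. These sets are locally polyhedral, so they contain $\bar x+tp$ and $\bar y+tp'$, respectively, for small $t\ge0$. At this pair, the bracket in (12) is zero.

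(b)⇒(c). Since $\hat\psi$ and its conjugate are in $\mathcal L$, we may assume $m=0$. Fix $\bar x\in Z$ and put $\bar y=-M\bar x-q$. For $y\in\partial\psi(x)$ and $r=y+Mx+q$, (12) yields

$$\langle r,x-\bar x\rangle=\psi_{\bar y}(x)+\psi^*_{\bar x}(y)+\langle M(x-\bar x),x-\bar x\rangle. \tag{13}$$

All three terms on the right are nonnegative. We deduce that

$$Z=\{x\in F_{\bar y}:\ -Mx-q\in\partial\psi(\bar x),\ (M+M^T)(x-\bar x)=0\}.$$

The inclusion $\subseteq$ is (13) with $r=0$. The inclusion $\supseteq$ follows from (12) with $y=-Mx-q$.

By Lemma A.3, $Z$ is locally polyhedral. The same lemma shows that, for $(x,y)$ in a given bounded part of the graph, $d(x,Z)$ is at most a constant times

$$d(x,F_{\bar y})+d(y,\partial\psi(\bar x))+\|r\|+\|(M+M^T)(x-\bar x)\|.$$

Quadratic growth and (13) therefore give

$$d(x,Z)^2\le C_{\bar x}\big(\langle r,x-\bar x\rangle+\|r\|^2\big). \tag{14}$$

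It remains to remove the dependence of the constant on $\bar x$. Choose a cube $Q$ containing $P_Zx$ for all $x$ under consideration, and let $C$ be the largest $C_{\bar x}$ over the vertices of the polytope $Z\cap Q$. The expression in parentheses in (14) is nonnegative and affine in $\bar x$. Hence (14) holds with the constant $C$ for every $\bar x\in Z\cap Q$. Taking $\bar x=P_Zx$ gives $d(x,Z)\le(C+1)\|r\|$.

Finally, for $u\in B$, apply this to $x=\operatorname{prox}_\psi(u-Mu-q)$ and $y=u-Mu-q-x$. In this case $r=(I-M)(u-x)$, and (c) follows.

(c)⇒(b). With $m=0$, (c) contains the error bound for every line test. The proof of (c)⇒(d) in Theorem 3.1 shows that every line test converges linearly, so $\psi\in\mathcal L$.

Suppose that $\psi^*\notin\mathcal L$. Then $\operatorname{prox}_{\psi^*}$ violates RC at some $\bar z$ along a critical unit vector $v$. Put $x(\lambda)=\operatorname{prox}_\psi(\bar z+\lambda v)$ and $\bar x=x(0)$. Firm nonexpansiveness gives $x(t_j)-\bar x=o(t_j)$ for some $t_j\downarrow0$. By (2), $x(\lambda)\ne\bar x$ for $\lambda>0$, so

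$$\lambda\langle v,x(\lambda)-\bar x\rangle\ge\|x(\lambda)-\bar x\|^2>0.$$

The system

$$0\in x-\bar z-\lambda v+\partial\psi(x),\qquad0=\langle v,x-\bar x\rangle$$

has the form (11) with $M$ monotone. It is solved by $(\bar x,0)$, and all its solutions have $\lambda\le0$. At $(x(t_j),t_j)$, the distance to $Z$ is at least $t_j$, while the residual in (c) is $o(t_j)$. This contradicts (c).

(a)⇒(d) follows from Theorem 2.3, since $\partial G$ has an affine graph.

(d)⇒(b). Suppose that $\operatorname{prox}_\psi$ or $\operatorname{prox}_{\psi^*}$ violates RC at $\bar z$ along a critical unit vector $v$. By firm nonexpansiveness, the difference quotients of that map converge to $v$ along a sequence $t_j\downarrow0$. Thus $R_{\partial\psi}$ violates RC along $v$, and in (4) we may take $w=v$ in the first case and $w=-v$ in the second.

With $\bar x,\bar y$ as in (9), direct calculation shows that $S=R_{\partial G}$. In the first case, $G$ is the function (10). In the second,

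$$G(x)=\tfrac12\|x-\bar x\|^2-\langle\bar y,x\rangle+\delta_{\bar x+v^\perp}(x).$$

Theorem 2.2 then contradicts (d). It also gives the semialgebraic assertion. □

**4. Consequences.**

**4.1. Constraint sets for the dual gradient projection method.** For a nonempty closed convex set $C$, let $g_C=(\delta_C+\frac12\|\cdot\|^2)^*$. This is the Moreau envelope of $\sigma_C$, and $\nabla g_C=P_C$. Up to affine changes of variables, the dual objective in [4] is a sum of such functions for ellipsoids. We now determine which sets can replace them.

**Definition 4.1.** The set $C$ is *polyhedral to second order* if, for every $x\in C$, the cone $T_C(x)$ is polyhedral and there is $K_x>0$ such that

$$d(x+v,C)\le K_x\|v\|^2\quad\text{for all }v\in T_C(x).$$

**Theorem 4.1 (Characterization of Constraint Sets).** *The following are equivalent.*

(a) *$C$ is polyhedral to second order.*

(b) *$\sigma_C\in\mathcal L$.*

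(c) *For every affine set $S$ and vector $c$ such that $g_C+\langle c,\cdot\rangle$ attains its minimum on $S$, gradient projection with any step in $(0,2)$ converges linearly from every starting point.*

*Proof.* The range of $\partial\sigma_C$ is $C$. For $x\in C$, the tilt is $\sigma_{C-x}$ and the contact set is $N=N_C(x)$. This cone is locally polyhedral exactly when its polar $T=T_C(x)$ is polyhedral. By homogeneity, growth order 2 means that, for some $\mu>0$,

$$\sigma_{C-x}(y)\ge\mu\,d(y,N)^2\quad\text{whenever }\|y\|\le1. \tag{15}$$

We use the identity

$$d(x+v,C)=\max_{\|y\|\le1}\{\langle y,v\rangle-\sigma_{C-x}(y)\}.$$

For $v\in T$ we have $\langle y,v\rangle\le d(y,N)\|v\|$, so (15) implies $d(x+v,C)\le\|v\|^2/(4\mu)$. Conversely, assume the bound in Definition 4.1 and take $v=P_Ty/(2K_x)$. Since $\|P_Ty\|=d(y,N)$, the identity gives (15) with $\mu=1/(4K_x)$. Thus (a)⇔(b).

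Under (b), Lemma 3.1(iii) gives $g_C\in\mathcal L$, and (c) follows from Theorem 3.1 with $\psi=\delta_S$.

If (b) fails, then $\operatorname{prox}_{\sigma_C}=I-P_C$ violates RC at some $\bar z$ along a critical unit vector $v$. Take $S=\bar z+\mathbb Rv$ and $c=-P_C\bar z$, so that $\bar z$ is optimal. The unit step maps $\bar z+sv$ to $\bar z+\theta(s)v$, where $\theta$ is given by (9) with $\psi=\sigma_C$. By Lemma A.1, (c) fails. □

Polyhedra satisfy Definition 4.1. So does every set $\{x:c_i(x)\le0,\ i=1,\dots,r\}$ with a Slater point, where the $c_i$ are convex with locally Lipschitz gradients. Indeed, its tangent cone is defined by the active gradients. A small tangent step $v$ violates the constraints by $O(\|v\|^2)$, and moving a fraction $O(\|v\|^2)$ of the way toward the Slater point restores feasibility. For larger $v$, use $d(x+v,C)\le\|v\|$.

**Corollary 4.1.** *Let $C_1,\dots,C_r$ be polyhedral to second order, let $\varphi_1,\dots,\varphi_r$ be strongly convex quadratics, and put $\psi(x)=\sum_i(\varphi_i+\delta_{C_i})(x_i)$. Suppose that $\min\{\psi(x):Kx=b\}$ has a Karush–Kuhn–Tucker point. Then DR and PDHG converge linearly on this problem, in the norms of Theorem 2.3. So does gradient projection, with steps as in Theorem 3.1(d), on the dual*

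$$\min\{\psi^*(\eta)-\langle x_0,\eta\rangle:\eta\in\operatorname{range}K^T\},\qquad\text{where }Kx_0=b.$$

*Proof.* Strong convexity gives $\psi\in\mathcal L$. An invertible affine change of variables turns $\varphi_i$ into $\frac12\|\cdot\|^2$ plus a constant and preserves Definition 4.1. Hence $\psi^*\in\mathcal L$ by Theorem 4.1 and Lemma 3.1. Apply Theorems 2.3, 3.1 and 3.2. □

For ellipsoids coupled by $x_1=\dots=x_r$, this argument contains the error bound and the linear rate of [4], since $\mathcal L$ is invariant under the rescaling used there.

Theorem 4.1 also decides the case of norms: a norm belongs to $\mathcal L$ exactly when its dual ball is polyhedral to second order. In dimension at least two, the $\ell_q$ ball qualifies for $q=1$ and $2\le q\le\infty$. It fails for $1<q<2$, because its distance from $e_1+te_2$ is of order $t^q$. This accounts for the threshold found in [26].

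**4.2. A dichotomy for the growth order.** The two requirements in Definition 3.1 fail in very different ways. To see this, consider the problems built from $N$ copies of $\psi$:

$$(\mathrm P_N)\qquad\text{minimize }\ \Phi(x)=\tfrac12\|Ax-b\|^2+\langle c,x\rangle+\sum_{j=1}^N\psi(x_j).$$

**Theorem 4.2 (Growth Order Dichotomy).**

(i) *Suppose that all contact sets of $\psi$ are locally polyhedral, and let $p\ge2$. If every solvable $(\mathrm P_1)$ has growth order $p$, then so does every solvable $(\mathrm P_N)$, for every $N$.*

(ii) *Suppose that $\psi$ is semialgebraic and that some contact set is not locally polyhedral. Then, for each $N\ge1$, there is a problem $(\mathrm P_N)$ with $\|A\|\le1$ and a unique solution $x^*$ that has no growth order smaller than $2^{N+1}$. For this problem there are a bounded set $B$ and $c_0>0$ such that PGA with $t=1$ satisfies*

$$\sup_{x^0\in B}\|x^k-x^*\|\ge c_0\,k^{-1/(2^{N+1}-2)}\quad\text{for all }k\ge1.$$

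*Proof.* (i) Taking $A=0$ shows that each tilt of $\psi$ has growth order $p$. If $x^*$ solves $(\mathrm P_N)$, then, as in (6),

$$\Phi(x)-\Phi(x^*)=\tfrac12\|A(x-x^*)\|^2+\sum_j\psi_{y_j}(x_j)$$

for suitable $y_j\in\partial\psi(x_j^*)$. Since $p\ge2$, Lemma A.3 gives the assertion.

(ii) Let $F=F_y$ be a contact set that is not locally polyhedral. By Lemma A.2, there are $a\in F$ and $v\in T_F(a)\setminus\operatorname{cone}(F-a)$. Choose $w$ with $a+w\in\operatorname{ri}F$, and set

$$D=\{(s,r)\in\mathbb R^2:a+sv+rw\in F\}.$$

This set is closed, convex and semialgebraic, and $(0,1)$ is an interior point. Since $w\in\operatorname{ri}\operatorname{cone}(F-a)$, we have $v+\varepsilon w\in\operatorname{cone}(F-a)$ for all $\varepsilon>0$. Thus $(1,0)$ is tangent to $D$ at the origin but is not a feasible direction. It follows that $D$ is not a polyhedron. In particular, $v$ and $w$ are linearly independent.

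The boundary of $D$ is a finite union of points and analytic arcs [6]. These arcs cannot all be straight, so the boundary has a point of positive curvature. After an affine change of coordinates in the plane, which redefines $a$, $v$ and $w$, we may assume that

$$D\cap\{r=0\}=\{(0,0)\},\qquad(s,s^2)\in D\ \text{ for small }|s|.$$

We use $D$ to reproduce the repeated squaring familiar from convex quadratic systems [23]. Define the affine set

$$V=\{(a+s_jv+s_{j-1}w)_{j=1}^N:\ s_0=0,\ s_1,\dots,s_N\in\mathbb R\},$$

and let $\Phi(x)=\frac12d(x,V)^2+\sum_j\psi_y(x_j)$. Up to a constant, this is a problem $(\mathrm P_N)$ in which $A$ is an orthogonal projector. A zero of $\Phi$ lies in $V$ and has $(s_j,s_{j-1})\in D$ for all $j$. This forces $s_1=0$, then $s_2=0$, and so on. Hence $x^*=(a,\dots,a)$ is the unique minimizer.

Put $p=2^{N+1}$. For small $\tau>0$, take $s_j=\tau^{2^{N-j}}$ for $0\le j\le N$, and let $u_j=a+s_jv+s_{j-1}w$ for $1\le j\le N$. Each $u_j$ lies in $F$, and $d(u,V)\le s_0\|w\|$. Therefore

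$$\Phi(u)\le\tfrac12\|w\|^2\tau^p,\qquad\|u-x^*\|\ge\tfrac12\|v\|\tau.$$

This excludes every growth order smaller than $p$.

Finally, the basic PGA inequality [5, Lemma 2.3] states that

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2+2\big(\Phi(u)-\Phi(x^{k+1})\big).$$

Starting from $x^0=u$, we get $\|x^k-u\|^2\le k\|w\|^2\tau^p$. Choose $\tau=\varepsilon k^{-1/(p-2)}$, with $\varepsilon>0$ small and independent of $k$. Then $\|x^k-u\|\le\|v\|\tau/4$, so $\|x^k-x^*\|\ge\|v\|\tau/4$. □

Part (ii) applies to the indicator of a disc, whose contact set at $y=0$ is the disc itself. It also applies to the nuclear norm on $2\times2$ matrices, whose contact set at $y=I$ is the semidefinite cone.

**Appendix.** This appendix proves the three auxiliary lemmas used above.

**Lemma A.1.** *Let $\theta:[0,\infty)\to\mathbb R$ be nondecreasing and 1-Lipschitz. Suppose that $\theta(0)=0$, that $\theta(s)<s$ for $s>0$, and that $\limsup_{s\downarrow0}\theta(s)/s=1$. Let $s_0>0$ and $s_{k+1}=\theta(s_k)$. Then $s_k>0$, $s_k\downarrow0$, and $\limsup_ks_{k+2}/s_k=1$. If $\theta$ is semialgebraic, then $k^\gamma s_k$ has a finite positive limit for some $\gamma>0$.*

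*Proof.* Choose $t_j\downarrow0$ with $\theta(t_j)=(1-\delta_j)t_j$ and $\delta_j\to0$. Monotonicity gives $\theta>0$ on $(0,\infty)$. Thus $s_k$ is positive and decreases to the only fixed point, zero.

For large $j$, let $k$ be the first index with $s_k\le t_j$. Then $s_k=\theta(s_{k-1})\ge(1-\delta_j)t_j$. Since $s-\theta(s)$ is nondecreasing, each of the next two steps has length at most $\delta_jt_j$. Hence $s_{k+2}/s_k\ge1-2\delta_j/(1-\delta_j)$.

In the semialgebraic case, the Puiseux expansion gives $s-\theta(s)=cs^a(1+o(1))$ with $c>0$, and the hypotheses force $a>1$. Then $s_{k+1}^{1-a}-s_k^{1-a}\to c(a-1)$, which proves the claim with $\gamma=1/(a-1)$. □

Results of the following type go back to Klee [14] and Waksman and Epelman [22]. We give a proof of the form we need.

**Lemma A.2.** *Let $F$ be closed and convex. If $\operatorname{cone}(F-x)$ is closed for every $x\in F$, then $F$ is locally polyhedral.*

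*Proof.* We use two elementary facts.

First, if $G$ is convex, $x\in G$, and $\operatorname{cone}(G-x)$ is polyhedral, then $G$ agrees near $x$ with $x+\operatorname{cone}(G-x)$. To see this, choose finitely many generators in $G-x$. By Carathéodory's theorem, every sufficiently short vector of the cone is a convex combination of these generators and zero.

Second, a compact convex set that agrees with a polyhedron near each of its points has finitely many extreme points, and so is a polytope.

It therefore suffices to show that each cone $K=\operatorname{cone}(F-x)$ is polyhedral. Call a closed convex cone $K$ *good* if $K+\mathbb Rv$ is closed for all $v\in K$. Our cones are good: if $t>0$ and $x+2tv\in F$, then $K+\mathbb Rv=\operatorname{cone}(F-x-tv)$. If $K$ is good and $v\in K$, then $K+\mathbb Rv$ is also good, because

$$K+\mathbb Rv+\mathbb Ru=K+\mathbb R(v+u)\quad\text{for }u\in K.$$

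We prove that good cones are polyhedral by induction on the codimension of the lineality space $U$. If $K=U$, there is nothing to prove. Otherwise, the pointed cone $K\cap U^\perp$ has a compact base $D$, which is the intersection of $K$ with an affine set. For $v\in D$, the cone $\operatorname{cone}(K-v)=K+\mathbb Rv$ is good and has a larger lineality space, so it is polyhedral. By the two facts above, $D$ is a polytope. Hence $K$ is polyhedral. □

**Lemma A.3.** *Let $F$ be locally polyhedral, let $\Lambda$ be an affine map, and suppose that $X=\Lambda^{-1}F$ is nonempty. Then $X$ is locally polyhedral. For every bounded set $B$, there is $C$ such that $d(x,X)\le C\,d(\Lambda x,F)$ for all $x\in B$.*

*Proof.* For a polytope $Q$, the set $X\cap Q=Q\cap\Lambda^{-1}(F\cap\Lambda Q)$ is a polytope. For the estimate, choose a cube $Q'$ containing $P_F(\Lambda B)$ and a point of $\Lambda X$. Hoffman's bound [10] for the nonempty polyhedron $\Lambda^{-1}(F\cap Q')\subseteq X$ gives

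$$d(x,X)\le C\,d(\Lambda x,F\cap Q')=C\,d(\Lambda x,F)\quad\text{for all }x\in B.\qquad\square$$
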